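\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{algo}{Algorithm}
\newtheorem{exam}{Example}
\def\pn{\par\smallskip\noindent}
\def\proof{\pn {Proof.} }
\def\endproof{\hfill \quad{$\Box$}\smallskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kr}{\mathcal{K}}

\begin{document}

\title{Double Well Potential Function: The Matrix-Vector Complexity of
the Local Non-global Minimizer and the Local Maximizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonsingular double well potential in $R^n$ has at most one local non-global
minimizer and at most one local maximizer. We determine, up to absolute
constant factors, how many matrix-vector products are needed to locate them
within a small distance $\eps$, for normalized data and $n$ above an absolute
constant. For the local maximizer the answer is $\min\{n,1/\eps\}$. For a local
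non-global minimizer lying at least $\Delta$ above the global minimum, with
$\Delta$ below an absolute constant, it is $\min\{n,1/(\eps\sqrt\Delta)\}$. The
global minimizer of the same function costs only
$O(\Delta^{-1/2}\ln(1/(\eps\Delta)))$. If the local well also has a barrier of
height at least $\beta$, where $\beta\le\Delta$, the answer is
$\min\{n,(\beta\Delta)^{-1/4}\ln(1+(\beta/\Delta)^{1/4}/\eps)\}$. The lower
bounds hold for all adaptive randomized algorithms, and a safeguarded Lanczos
method attains them. The results on minimizers include the trust-region
subproblem on the sphere, for which we also find the exact optimal
dimension-free rate of linear convergence.
\end{abstract}

{\bf Keywords}: Double well potential, Local non-global minimizer, Local
maximizer, Trust-region subproblem, Query complexity.

\section{Introduction}

Xia, Sheu, Fang and Xing \cite{XSFX} reduce the nonsingular double well
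potential problem to the study of
\[
\frac12\Big(\frac12\|w\|^2-\nu\Big)^2+\frac12w^TDw-\psi^Tw,\qquad w\in R^n .
\]
We let $D$ be any symmetric matrix and assume $n\ge2$. Adding $s$ to $\nu$ and
$sI$ to $D$ changes the function by a constant, so we may assume $\nu>0$ and
$\|D\|\le2\nu$. Rescaling the variable and the function then gives the
normalized form
\begin{equation}\label{g}
g(w)=\frac1{8\kappa}\big(\|w\|^2-1\big)^2+\frac12w^TDw-\psi^Tw,
\qquad \|D\|\le1,\quad 0<\kappa\le1,
\end{equation}
and $\kappa=1$ can always be arranged. We also allow $\kappa=0$, meaning that
the first term is dropped and all points are restricted to $\|w\|=1$. This is
the trust-region subproblem (TRS) on the sphere.

It is proved in \cite{XSFX} that $g$ has at most one local non-global minimizer
$\underline w$ and, for $\kappa>0$, at most one local maximizer $\overline w$.
Three algorithms given there compute these points and the global minimizer
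$w^*$. Each solves one secular equation once $D$ has been diagonalized, so the
three tasks appear equally expensive. For large $n$, one would like to use only
a few products $v\mapsto Dv$. We ask how far the algorithms can be improved in
this direction.

An algorithm knows $n$, $\kappa$ and $\psi$, and has access to $D$ only through
products. It may be adaptive and randomized, and all other computation is free.
A value, a gradient or a Hessian-vector product of $g$ costs one product.

In applications, a local well is described by two energies. Its {\it gap} is
$g(\underline w)-g(w^*)$. Its {\it barrier} is the infimum of
$\max g-g(\underline w)$ over the continuous paths from $\underline w$ to a
point of smaller value. Let $\mathcal C(\Delta,\beta)$ be the class of instances
(\ref{g}), with $\kappa$ fixed, that have a local non-global minimizer with gap
at least $\Delta>0$ and barrier at least $\beta\ge0$. Let
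$Q_{\min}(n,\eps,\Delta,\beta)$ be the least number of products with which some
algorithm, on every such instance of dimension $n$, returns a point within
$\eps$ of $\underline w$ with probability at least $2/3$. Define
$Q_{\max}(n,\eps)$ likewise for $\overline w$, over all instances with
$\kappa=1$ that have a local maximizer.

We prove that there are absolute constants $n_0$ and $c_0>0$ such that, for
$n\ge n_0$, $0<\eps\le c_0$ and $0\le\beta\le\Delta\le c_0$,
\begin{equation}\label{main}
Q_{\min}\asymp\min\{n,N\},\qquad Q_{\max}\asymp\min\{n,1/\eps\}.
\end{equation}
The first relation is uniform in $\kappa\in[0,1]$, and
\[
N=\frac{\ln\big(1+(\beta/\Delta)^{1/4}/\eps\big)}{(\beta\Delta)^{1/4}}
\ \ \hbox{if }\beta>0,\qquad
N=\frac1{\eps\sqrt\Delta}\ \ \hbox{if }\beta=0 .
\]
For example, fix $\Delta$ and take $\beta=0$ and $\eps=1/n$. Then
$\underline w$ and $\overline w$ require $\Omega(n)$ products, so reading the
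whole matrix is optimal up to a constant factor. On $\mathcal C(\Delta,0)$,
however, $O(\ln n)$ products suffice for $w^*$. For (TRS) with fixed
$\Delta,\beta>0$ and unrestricted dimension, we also determine the leading
constant as $\eps\to0$ (Theorem \ref{exact}).

The local non-global minimizer of (TRS) was characterized by Mart\'{\i}nez
\cite{Mar}. Tao and An \cite{TA} remarked that it seems harder to recognize than
the global one. Wang and Xia \cite{WX} closed the gap between the optimality
conditions and showed that it can be found in polynomial time. Eigenvalue
methods for computing it appear in \cite{STW,RGN}. For the {\it global}
minimizer, the Lanczos method of Gould et al.\ \cite{GLRT} was analyzed by
Zhang, Shen and Li \cite{ZSL} and by Carmon and Duchi \cite{CD}, who also proved
lower bounds. We know of no earlier bounds of this kind for $\underline w$ or
$\overline w$.

We use two ideas from the theory of linear systems. The first is that a bound on
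$w^TH^{-1}w$, called a source condition, lets one solve a positive definite
system $Hw=\psi$ with error $O(1/k)$ in $k$ steps; see Nemirovsky \cite{Nem}. We
observe that the second order conditions of \cite{Mar,XSFX} are source
conditions. The difficulties are that the multiplier is unknown, the system may
be indefinite, and the root of the secular equation may be almost double. The
second idea, due to Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}, is
that a Wishart matrix leaves a Wishart Schur complement after adaptive queries.
We follow the residual through these complements and embed the resulting system
in a well with prescribed gap and barrier.

Section 2 relates the two energies to the spectrum. Sections 3 and 4 prove the
lower bounds for $\underline w$ and $\overline w$. Section 5 gives the matching
algorithms and an example, and Section 6 concludes.

We use the following notation. The eigenvalues of $D$ are
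$\alpha_1\le\ldots\le\alpha_n$, and
$\Kr_k={\rm span}\{\psi,D\psi,\ldots,D^{k-1}\psi\}$. The letters $c$ and $C$
denote positive absolute constants whose values may change, and $\asymp$ means
equality up to such factors. For $0<\mu<L$, put
\[
\rho(\mu,L)=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\le e^{-2\sqrt{\mu/L}} .
\]
The {\it Chebyshev polynomial of degree $k$ for $[\mu,L]$} is normalized to
equal $1$ at $0$. Its roots lie in $[\mu,L]$, and its modulus there is at most
$2\rho(\mu,L)^k$.

\section{Energy gap, barrier and spectrum}

A point $w$ is critical, with multiplier $\lambda$, if $(D+\lambda I)w=\psi$ and
$\|w\|^2=1+2\kappa\lambda$. Accordingly, define
\[
w(\lambda)=(D+\lambda I)^{-1}\psi,\qquad
h(\lambda)=\|w(\lambda)\|^2-1-2\kappa\lambda .
\]
Expanding $g$ at a critical point gives
\begin{equation}\label{id}
g(u)-g(w)=\frac12(u-w)^T(D+\lambda I)(u-w)
+\frac1{8\kappa}\big(\|u\|^2-\|w\|^2\big)^2,
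\end{equation}
where the last term is absent if $\kappa=0$. The next lemma is known. For
$\kappa>0$ it follows from Theorems 1--5 of \cite{XSFX} applied to $\kappa g$.
For $\kappa=0$, see \cite{Mar}.

\begin{lem}\label{known}
(i) There is at most one local non-global minimizer. Its multiplier satisfies
$-\alpha_2<\lambda<-\alpha_1$ and $h'(\lambda)\ge0$.
(ii) The multiplier of a global minimizer satisfies $\lambda\ge-\alpha_1$.
(iii) If $\kappa=1$, there is at most one local maximizer. Its multiplier
satisfies $\lambda<-\alpha_n$ and $h'(\lambda)<0$.
\end{lem}

Let $w$ be a critical point with $-\alpha_2<\lambda<-\alpha_1$. In an
orthonormal eigenbasis, write
\[
D+\lambda I={\rm Diag}(-\gamma,\mu_2,\ldots,\mu_n),\qquad
\gamma>0,\quad 0<\mu_2\le\ldots\le\mu_n,\quad a=w_1\ge0 .
\]
The function
\[
B(\delta)=\frac{a^2}{\gamma+\delta}-\sum_{i\ge2}\frac{w_i^2}{\mu_i-\delta}-\kappa,
\qquad -\gamma<\delta<\mu_2,
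\]
is nonincreasing, and $B(0)=h'(\lambda)/2$. If $w=\underline w$, then
$B(0)\ge0$, which forces $a>0$. We first estimate the barrier from both sides.

\begin{lem}\label{barrier}
Assume $a>0$.
\begin{itemize}
\item[(i)] If $u_1=a\gamma/(\gamma+\delta)$ with $-\gamma<\delta<\mu_2$, then
$g(u)-g(w)\ge\delta^2B(\delta)/2$.
\item[(ii)] If $B(\delta)>0$ for some $\delta\in(0,\mu_2)$, then $w$ is the local
non-global minimizer. Its gap is at least $2\gamma a^2$ and its barrier is at
least $\delta^2B(\delta)/2$.
\item[(iii)] If $w$ is the local non-global minimizer, its barrier is at most
$a^2\mu_2^2/(2\gamma+2\mu_2)$.
\end{itemize}
\end{lem}
\proof (i) Put $v=u-w$. The last term of (\ref{id}) is at least
$-\frac\delta2(\|u\|^2-\|w\|^2)-\frac12\kappa\delta^2$. Hence
\[
g(u)-g(w)\ge\frac12v^T(D+\lambda I-\delta I)v-\delta w^Tv-\frac12\kappa\delta^2 .
\]
Since $v_1=-a\delta/(\gamma+\delta)$, the first coordinate contributes
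$\frac12\delta^2a^2/(\gamma+\delta)$. Coordinate $i\ge2$ contributes at least
$-\frac12\delta^2w_i^2/(\mu_i-\delta)$.

(ii) By (i) and the monotonicity of $B$, we have $g\ge g(w)$ on the half-space
$u_1\ge a\gamma/(\gamma+\delta)$, which contains $w$ in its interior. A path to
a smaller value must cross its boundary, where (i) applies. By (\ref{id}),
changing the sign of $w_1$ lowers $g$ by $2\gamma a^2$.

(iii) For $0\le s\le2a$, let $u_1=a-s$ and $u_2=\pm(w_2^2+2as-s^2)^{1/2}$, with
a fixed sign such that $u_2w_2\ge0$. Let $u_i=w_i$ for $i\ge3$. Then
$\|u\|=\|w\|$ and $(u_2-w_2)^2\le2as-s^2$. By (\ref{id}),
\[
g(u)-g(w)\le\mu_2as-\frac12(\gamma+\mu_2)s^2 .
\]
The right side never exceeds the stated bound and is negative at $s=2a$.
\endproof

The two energies therefore control the spectrum. Put
\begin{equation}\label{star}
\mu_*=\beta+\sqrt{\beta(\beta+\Delta)},\qquad L_*=2-\Delta/2 .
\end{equation}

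\begin{lem}\label{spec}
Consider an instance in $\mathcal C(\Delta,\beta)$ and take $w=\underline w$.
Let $R^2=a^2/\gamma$ and $\gamma^*=\alpha_1+\lambda^*$, where $\lambda^*$ is the
multiplier of $w^*$. Then
\[
\sum_{i\ge2}\frac{w_i^2}{\mu_i}\le R^2\le\frac{42}\Delta,\qquad
\frac\Delta{14}\le\gamma^*\le\gamma\le2,\qquad
\mu_2^2\ge\frac{\beta\Delta}{21}.
\]
If $\kappa=0$, then also $\gamma^*\ge\Delta/2$ and
$\mu_*\le\mu_2\le\mu_n\le L_*$.
\end{lem}
\proof The first inequality follows from $B(0)\ge0$. From $\|D\|\le1$ we get
$\gamma+\mu_n\le2$ and $a^2\le\|w\|^2\le3$.

Since $\lambda^*>\lambda$, we have $\|w^*\|\ge\|w\|$ and $|w_i^*|\le|w_i|$ for
$i\ge2$. Thus $|w_1^*|\ge a$. The equation $\gamma^*w_1^*=\psi_1=-\gamma a$ now
gives $w_1^*\le-a$ and $0<\gamma^*\le\gamma$. Hence $\lambda^*\le3$ and
$\|w^*\|^2\le7$.

Let $u$ be $w^*$ with the sign of its first coordinate changed. Then $u_1\ge a$,
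so Lemma \ref{barrier}(i) applies with some $\delta\le0$ and gives
$g(u)\ge g(w)$. Therefore
\[
\Delta\le g(u)-g(w^*)=2\gamma^*(w_1^*)^2 .
\]
This proves the bounds on $\gamma^*$ and $R$. Lemma \ref{barrier}(iii) gives
$2\beta\le R^2\mu_2^2$. For $\kappa=0$ we have $a\le1$ and $2\gamma\ge\Delta$,
so it gives $\mu_2^2\ge\beta(\Delta+2\mu_2)$, which implies $\mu_2\ge\mu_*$.
Finally, $\mu_n\le2-\gamma\le L_*$.
\endproof

In particular, a positive gap makes the global minimizer easy to find. The
argument is the usual one for (TRS); see \cite{ZSL,CD}.

\begin{cor}\label{global}
On $\mathcal C(\Delta,0)$, a minimizer $u_k$ of $g$ over $\Kr_k$ satisfies
\[
\|u_k-w^*\|\le C\Delta^{-1/2}\rho(\gamma^*,\gamma^*+2)^k
\le C\Delta^{-1/2}e^{-ck\sqrt\Delta}.
\]
\end{cor}
\proof Let $p$ be the Chebyshev polynomial of degree $k$ for
$[\gamma^*,\gamma^*+2]$. Then $w^*-p(D+\lambda^*I)w^*\in\Kr_k$. Moving it to a
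nearest point $u\in\Kr_k$ of norm $\|w^*\|$ at most doubles its distance from
$w^*$. By (\ref{id}),
$\gamma^*\|u_k-w^*\|^2\le2(g(u)-g(w^*))\le4\|u-w^*\|^2$.
\endproof

\section{Lower bounds for the local non-global minimizer}

Let $X$ be an $m\times(m+q)$ matrix of independent standard normal entries, with
$m,q\ge2$. We call $W=XX^T$ a Wishart matrix of type $(m,q)$, and set
\[
\omega=(m+q)^{1/2}q^{-3/2},\qquad x=\omega^{-1}W^{-1}e_1 .
\]
We use two published estimates. With probability at least $1-2e^{-s^2/2}$, all
singular values of $X$ are within $\sqrt m+s$ of $\sqrt{m+q}$
\cite[Theorem II.13]{DS}. The pseudoinverse satisfies
${\rm E}\|X^+\|\le e\sqrt{m+q}/q$ \cite[Proposition 10.2]{HMT}. By these and
Markov's inequality, there is an absolute constant $C_2\ge4$ such that, for
$q\le m$,
\begin{equation}\label{edges}
\Pr\Big\{\frac{q^2}{C_2m}I\preceq W\preceq C_2mI\Big\}\ge0.95 .
\end{equation}

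The next lemma limits how fast any algorithm can approach $x$. The Schur
complement step in its proof is that of \cite{BHSW}. For the residuals of the
conjugate gradient method itself on Wishart matrices, see \cite{PT}.

\begin{lem}\label{wishart}
(i) $\|x\|\to1$ in probability as $\min\{m,q\}\to\infty$.
(ii) There is an absolute constant $C_1\ge3$ with the following property. Let
$q\ge C_1$ and $m\ge C_1K$, and let $\hat x$ be the output of an algorithm that
makes at most $K-1$ products with $W$. With probability at least $0.9$,
\[
\|x\|\le2\quad\hbox{and}\quad
\|\hat x-x\|\ge\frac14\Big(\frac{m-K}{m-K+q}\Big)^{K/2}\ge\frac14e^{-Kq/m}.
\]
\end{lem}
\proof (i) Split off the first row and column of $W$. Then
$W^{-1}e_1=(1,-\zeta)/s$, where $\zeta=W_{22}^{-1}W_{21}$ and $s$ is the squared
distance from the first row of $X$ to the span of the others. Thus
$s\sim\chi^2_{q+1}$. Given the other rows, $\zeta$ is centered normal with
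covariance $W_{22}^{-1}$. Hence $\|\zeta\|^2=\xi^TW_{22}^{-1}\xi$ with $\xi$
standard normal and independent of $W_{22}$. By rotation invariance and the law
of $s$ for type $(m-1,q+1)$, this is distributed as
$\chi^2_{m-1}/\chi^2_{q+2}$. The law of large numbers gives (i).

(ii) Fix the random choices of the algorithm and treat $\hat x$ as one more
query. After orthogonalizing the queries, and adding some if necessary, we may
assume that they are orthonormal vectors $v_1,\ldots,v_K$ whose span contains
$\hat x$. Let $V_j$ be the orthogonal complement of $v_1,\ldots,v_j$. Starting
from $W_0=W$ and $r_0=e_1$, define, with $v=v_{j+1}$,
\[
W_{j+1}=W_j-\frac{W_jvv^TW_j}{v^TW_jv},\qquad
r_{j+1}=r_j-\frac{v^Tr_j}{v^TW_jv}W_jv .
\]
This is Gaussian elimination. Hence $W_j$ acts on $V_j$, $r_j\in V_j$, and the
projection of $W^{-1}e_1$ on $V_j$ is $W_j^{-1}r_j$. In particular,
\begin{equation}\label{proj}
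\|\hat x-x\|\ge\omega^{-1}\|W_K^{-1}r_K\| .
\end{equation}
The first $j$ answers determine $W-W_j$ and $r_j$, so the next answer carries
the same information as $W_jv$.

We claim that, given the first $j$ answers, $W_j$ is Wishart of type $(l,q)$ on
$V_j$, where $l=m-j$. Assume this for $j$. In an orthonormal basis of $V_j$ that
starts with $v$, write $W_j=YY^T$ with $Y$ standard normal. Let $y^T$ be the
first row of $Y$ and $Y_2$ the remaining rows. The quantities
\[
s=\|y\|^2,\qquad \xi=Y_2y/\sqrt s,\qquad W_{j+1}=Y_2(I-yy^T/s)Y_2^T
\]
are independent. They are, respectively, $\chi^2_{l+q}$, standard normal in
$R^{l-1}$, and Wishart of type $(l-1,q)$. Since $W_jv=(s,\sqrt s\,\xi)$, the
claim follows by induction.

Write $r_j=\|r_j\|(\cos\varphi\;v+\sin\varphi\;u)$ with a unit vector
$u\in V_{j+1}$. Then
\[
Z_j:=\frac{\|r_{j+1}\|^2}{\|r_j\|^2}
=\sin^2\varphi+\cos^2\varphi\,\frac{\|\xi\|^2}{s}
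-2\sin\varphi\cos\varphi\,\frac{u^T\xi}{\sqrt s}.
\]
Whatever query is chosen, the conditional mean of $Z_j$ is
\[
\bar Z_j=\sin^2\varphi+\cos^2\varphi\,\frac{l-1}{l+q-2}\ge\frac{m-K}{m-K+q}.
\]
The two random terms of $Z_j$ are uncorrelated, because the last is odd in
$\xi$. The last has variance
$4\sin^2\varphi\cos^2\varphi/(l+q-2)\le\bar Z_j^2/(l-1)$. The second moment of
$\|\xi\|^2/s$, divided by its squared mean, is
\[
\frac{l+1}{l-1}\cdot\frac{l+q-2}{l+q-4}\le1+\frac8{l-1}.
\]
So the conditional variance of $Z_j/\bar Z_j$ is at most $9/(l-1)\le18/m$.
Consequently, $M=\prod_{j<K}Z_j/\bar Z_j$ has mean $1$ and variance at most
$e^{18K/m}-1$.

Take $C_1$ large. Chebyshev's inequality gives $M\ge1/4$ with probability at
least $0.97$, and $\|r_K\|^2=M\prod_j\bar Z_j$. By (i), applied conditionally to
$W_K$, we have $\|W_K^{-1}r_K\|\ge\frac12\omega\|r_K\|$ with probability at
least $0.97$. Also $\|x\|\le2$ with probability at least $0.97$. Now use
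(\ref{proj}). The last inequality of the lemma follows from $m-K\ge m/2$.
\endproof

We next place a linear system inside a local well. Because the multiplier
depends on the solution, the embedding is not exact. Its relative error is
quadratic in the size of the solution.

\begin{lem}\label{embed}
Let $0<\mu\le\gamma\le1/16$, $0<\theta\le1/16$ and $\mu I\preceq A\preceq I$.
Suppose that $z=A^{-1}b$ satisfies $\|z\|\le\theta\sqrt{\mu/\gamma}$. For every
$\kappa\in[0,1]$, the instance
\[
D={\rm Diag}(-\gamma,A),\qquad \psi=(-\gamma,b)
\]
belongs to $\mathcal C(\gamma,\mu^2/(256\gamma))$, and $\underline w=(a,v)$
satisfies $\|v-z\|\le16\theta^2\|z\|$.
\end{lem}
\proof Put $s=8\gamma\|z\|^2\le8\theta^2\mu\le\mu/2$. We have
$h(0)=\|z\|^2\ge0$. Since $(1+t)^{-2}\le1-t$ on $[0,1/2]$,
\[
h(-s)\le-s/\gamma+4\|z\|^2+2s\le0 .
\]
So $h$ has a root $\lambda\in[-s,0]$. The corresponding critical point has
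$a=\gamma/(\gamma-\lambda)\ge2/3$ and $v=(A+\lambda I)^{-1}b$. Thus
$\|v\|\le2\|z\|$ and $\|v-z\|\le2s\|z\|/\mu\le16\theta^2\|z\|$.

Apply Lemma \ref{barrier}(ii), with $\gamma-\lambda\le3\gamma/2$ in the role of
$\gamma$ and with $\delta=\mu/4$. We have
\[
B(\mu/4)\ge\frac{4/9}{7\gamma/4}-\frac{16\|z\|^2}\mu-1
\ge\frac1{4\gamma}-\frac1{16\gamma}-\frac1{16\gamma}=\frac1{8\gamma}.
\]
The barrier is therefore at least $\mu^2/(256\gamma)$, and the gap is at least
$2(\gamma-\lambda)a^2=2\gamma a\ge\gamma$.
\endproof

To convert error bounds into numbers of products, put $\tau=(\beta\Delta)^{1/4}$
and $F(s)=(e^{\tau s}-1)/\tau$, with $F(s)=s$ if $\tau=0$. Then $F$ is
increasing, and
\begin{equation}\label{F}
F(N)=\frac1{\eps\sqrt\Delta},\qquad
se^{\tau s/2}\le F(s)\le se^{\tau s}\quad(s\ge0).
\end{equation}

\begin{thm}\label{lowmin}
There are absolute constants $n_0,c_0,c>0$ such that
\[
Q_{\min}(n,\eps,\Delta,\beta)\ge c\min\{n,N\}
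\]
whenever $n\ge n_0$, $0<\eps\le c_0$, $0<\Delta\le c_0$, $0\le\beta\le\Delta$
and $\kappa\in[0,1]$.
\end{thm}
\proof Suppose that $k$ products suffice. Put $K=k+1$ and $m=n-1$. If $m<C_1K$,
then $k\ge n/(2C_1)$ for $n\ge4C_1$, and we are done. So assume $m\ge C_1K$.
Define
\[
q=\big\lceil m\max\{1/K,\,16C_2\tau\}\big\rceil,\qquad
\mu=\Big(\frac q{C_2m}\Big)^2,\qquad \gamma=\max\{\Delta,\mu\}.
\]
For small $c_0$ we have $C_1\le q\le m$ and $\gamma\le1/16$. Moreover,
$\mu\ge256\sqrt{\beta\Delta}\ge256\beta$, and hence
$\mu^2/(256\gamma)\ge\beta$. Put
\[
E=e^{-Kq/m},\qquad \theta=\frac{\sqrt E}{16},\qquad
\ell=\frac\theta2\sqrt{\mu/\gamma}.
\]
Run the algorithm on the instance of Lemma \ref{embed} with $A=W/(C_2m)$ and
$b=\ell e_1/(C_2m\omega)$, so that $z=\ell x$. The vector $\psi$ is not random,
and a product with $D$ is simulated by one product with $W$.

With probability at least $0.85$, the events in (\ref{edges}) and Lemma
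\ref{wishart}(ii) both hold. In that case the instance lies in
$\mathcal C(\Delta,\beta)$ and $\|v-z\|\le\ell E/8$, while the last $m$
coordinates of the output are at distance at least $\ell E/4$ from $z$. The
error is then at least $\ell E/8$. On the other hand, the probability that the
instance is in the class and the error exceeds $\eps$ is at most $1/3$. Hence
$\eps\ge\ell E/8$. Since $\sqrt\mu\ge1/(C_2K)$ and $Kq/m\le2+CK\tau$,
\[
\eps\ge c\min\Big\{1,\frac1{K\sqrt\Delta}\Big\}e^{-CK\tau}.
\]
If $K\sqrt\Delta\le1$, then $K\tau\le1$ and the right side is at least an
absolute constant. This is impossible for small $c_0$. Thus $K\sqrt\Delta>1$,
so $K\ge2$, and (\ref{F}) gives $F(N)\le F(CK)$ for a larger $C$. It follows
that $k\ge K/2\ge cN$.
\endproof

For (TRS), letting the dimension grow removes the loss in the exponent. Write
$Q_\infty(\eps)=\sup_nQ_{\min}(n,\eps,\Delta,\beta)$.

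\begin{thm}\label{lowrate}
Let $\kappa=0$, and let $\Delta,\beta>0$ satisfy $\mu_*<L_*$. Then
\[
\liminf_{\eps\to0}\frac{Q_\infty(\eps)}{\ln(1/\eps)}
\ge\frac1{\ln(1/\rho(\mu_*,L_*))}.
\]
\end{thm}
\proof Fix $\mu_*<\delta<\mu<L<L_*$. Then $\delta^2>\beta(\Delta+2\delta)$.
Choose $\gamma$ slightly above $\Delta/2$, and then $\theta>0$ small, so that
\begin{equation}\label{slack}
\gamma+L<2,\qquad 2\gamma(1-\theta^2)>\Delta,\qquad
\frac{\delta^2}2\Big(\frac{1-\theta^2}{\gamma+\delta}
-\frac{\theta^2}{\mu-\delta}\Big)>\beta .
\end{equation}
Put $\rho=\rho(\mu,L)$, and let $m\to\infty$ with $m/(m+q)\to\rho^2$. Below,
$o(1)$ denotes convergence to zero in probability. The matrix
$A=LW/((1+\rho)^2(m+q))$ has its spectrum in $[\mu-o(1),L+o(1)]$. Let $b$ be the
multiple of $e_1$ for which $A^{-1}b=\theta x$, and take
\[
D={\rm Diag}(-\gamma,A),\qquad \psi=(-\gamma\sqrt{1-\theta^2},\,b).
\]
Adding $(\gamma-1)I$ to $D$ changes $g$ only by a constant on the sphere, and it
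gives $\|D\|\le1$ with probability tending to one. We compute with the unshifted
matrix.

By Lemma \ref{wishart}(i), $h(0)=o(1)$. Also
$h'(0)\ge2(1-\theta^2)/\gamma-2\theta^2/\mu-o(1)$, where the constant is
positive by (\ref{slack}), and $h''$ is bounded on a fixed neighborhood of $0$.
So $h$ has a root $\lambda=o(1)$, and
$w(\lambda)=(\sqrt{1-\theta^2},\theta x)+o(1)$. By (\ref{slack}) and Lemma
\ref{barrier}(ii), with probability tending to one this point is $\underline w$
and the instance is in $\mathcal C(\Delta,\beta)$.

If $k$ products suffice in every dimension, Lemma \ref{wishart}(ii) now gives
$\eps\ge\frac14\theta\rho^{k+1}$. Take logarithms and let $\eps\to0$. Then let
$\mu\to\mu_*$ and $L\to L_*$.
\endproof

\section{Lower bound for the local maximizer}

A linear system can also be placed at the local maximizer.

\begin{lem}\label{embedmax}
Let $\kappa=1$, $0<\theta\le1/16$ and $0\prec\mu I\preceq A\preceq I$. Suppose
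that $z=A^{-1}b$ satisfies $\|z\|\le\theta\sqrt\mu$. Then the instance
$D=\frac12I-A$, $\psi=-b$ has a local maximizer, and
$\|\overline w-z\|\le4\theta^2\|z\|$.
\end{lem}
\proof For $\lambda=s-\frac12$ we have $w(\lambda)=(A-sI)^{-1}b$ and
$h(\lambda)=\|w(\lambda)\|^2-2s$. This is nonnegative at $s=0$ and nonpositive
at $s=2\|z\|^2\le\mu/2$. A root between these values gives a critical point $w$
with $\|w\|\le2\|z\|$ and $\|w-z\|\le2s\|z\|/\mu\le4\theta^2\|z\|$. Its Hessian
is $ww^T-(A-sI)\preceq(4\theta^2-\frac12)\mu I\prec0$.
\endproof

\begin{thm}\label{lowmax}
There are absolute constants $n_0,c_0,c>0$ such that
$Q_{\max}(n,\eps)\ge c\min\{n,1/\eps\}$ for $n\ge n_0$ and $0<\eps\le c_0$.
\end{thm}
\proof Suppose that $k$ products suffice, and put $K=k+1$ and $m=n$. As before,
we may assume $m\ge C_1K$. Take $q=\lceil m/K\rceil$ and $\gamma=1$, and define
$\mu,E,\theta,\ell,A,b$ by the formulas in the proof of Theorem \ref{lowmin}.
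That argument, with Lemma \ref{embedmax} in place of Lemma \ref{embed}, gives
$\eps\ge\ell E/8$. Here $E\ge e^{-2}$ and $\sqrt\mu\ge1/(C_2K)$, so
$K\ge c/\eps$. For small $c_0$ this forces $K\ge2$, and hence $k\ge K/2$.
\endproof

\section{Computational algorithms}

With at most $k$ products, the Lanczos process gives a matrix $V$ whose columns
are an orthonormal basis of $\Kr_k$, together with $T=V^TDV$. Let
$\theta_1<\ldots<\theta_r$ be the eigenvalues of $T$, with $\theta_2=\infty$ if
$r=1$. Define
\[
w_k(\lambda)=V(T+\lambda I)^{-1}V^T\psi,\qquad
h_k(\lambda)=\|w_k(\lambda)\|^2-1-2\kappa\lambda .
\]
The function $h_k$ has a pole at each $-\theta_i$ and is convex on each interval
without poles. Near an almost double root of $h$, an approximation to $h$ need
not have a root. We therefore modify Algorithms 2 and 3 of \cite{XSFX} so that
they use the minimum point of $h_k$ when no root exists.

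\begin{algo}\label{alg1} (local non-global minimizer)
\begin{itemize}
\item[Step 1:] Compute $V$ and $T$.
\item[Step 2:] Find the largest minimizer $\hat\lambda$ of $\max\{h_k,0\}$ on
$(-\theta_2,-\theta_1)$. Return $w_k(\hat\lambda)$.
\end{itemize}
\end{algo}

\begin{algo}\label{alg2} (local maximizer, $\kappa=1$)
\begin{itemize}
\item[Step 1:] If $\psi=0$, return $0$. Otherwise compute $V$ and $T$.
\item[Step 2:] Find the smallest minimizer $\hat\lambda$ of $\max\{h_k,0\}$ on
$(-\infty,-\theta_r)$. Return $w_k(\hat\lambda)$.
\end{itemize}
\end{algo}

We analyze both algorithms at once, assuming that the target point $w$ exists.
Let $\lambda_0$ be its multiplier. The case $\psi=0$ occurs only for the
maximizer, where $w=0$, so assume $\psi\ne0$.
\begin{itemize}
\item For $w=\underline w$, put $\sigma=1$ and $t_1=\gamma/2$, with $\gamma$ and
$R$ as in Lemma \ref{spec}.
\item For $w=\overline w$, put $\sigma=-1$, $t_1=2$, $\gamma=\infty$ and $R=1$.
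Here $-\frac12\le\lambda_0<1$, so $\|w\|^2\le3$.
\end{itemize}
Substitute $\lambda=\lambda_0+\sigma t$ and write
\[
H_t=\sigma(D+\lambda I),\quad x_t=w(\lambda),\quad y_t=w_k(\lambda),\quad
\phi(t)=h(\lambda),\quad \phi_k(t)=h_k(\lambda).
\]
Then $H_t=H_0+tI$ and $x_0=w$. By Lemma \ref{known}, $\phi(0)=0$ and
$\phi'(0)\ge0$. Let $J$ be the interval of Step 2 in the variable $t$. The
output is $y_{\hat t}$, where $\hat t$ is the largest minimizer of
$\max\{\phi_k,0\}$ on $J$. It exists because $\phi_k$ tends to $+\infty$ at the
right end of $J$, and to $+\infty$ or $-1$ at the left end. By its maximality,
$\phi_k(\hat t)\ge0$ and $\phi_k'(\hat t)\ge0$.

The first lemma strengthens the convexity of the secular function. It bounds the
error in the point without requiring a lower bound on the slope at the root.

\begin{lem}\label{convex}
If $D+sI$ is nonsingular for all $s$ in the closed interval between $\lambda$
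and $\lambda'$, then
\[
h(\lambda)-h(\lambda')-h'(\lambda')(\lambda-\lambda')
\ge\|w(\lambda)-w(\lambda')\|^2 .
\]
The same holds for $T$, $h_k$ and $w_k$.
\end{lem}
\proof In the identity
\[
\frac1{u^2}-\frac1{v^2}+\frac{2(u-v)}{v^3}
=\Big(\frac1u-\frac1v\Big)^2\Big(1+\frac{2u}v\Big),
\]
take $u=\alpha_i+\lambda$ and $v=\alpha_i+\lambda'$, which have the same sign.
Multiply by $\psi_i^2$ and sum over $i$.
\endproof

\begin{lem}\label{transfer}
Let $0\le t_0<t_1$, $[t_0,t_1]\subset J$ and $\eta>0$. Suppose that
$\phi(t_0)\le\eta^2$, $\phi(t_1)>3\eta^2$, and
\[
\|x_t-y_t\|\le\eta,\qquad |\phi(t)-\phi_k(t)|\le\eta^2\qquad(t_0\le t\le t_1).
\]
Then $\|y_{\hat t}-w\|\le4\eta$.
\end{lem}
\proof We have $\phi_k(t_0)\le2\eta^2<\phi_k(t_1)$. By convexity,
$\hat t<t_1$, and by minimality, $\phi_k(\hat t)\le2\eta^2$. Lemma \ref{convex}
gives $\|x_t-w\|^2\le\phi(t)$ on $[0,t_1]$.

If $\hat t\ge t_0$, then $\phi(\hat t)\le3\eta^2$, so the error is at most
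$(1+\sqrt3)\eta$. If $\hat t<t_0$, Lemma \ref{convex} for $h_k$ gives
$\|y_{t_0}-y_{\hat t}\|^2\le\phi_k(t_0)\le2\eta^2$. Passing through $y_{t_0}$
and $x_{t_0}$ bounds the error by $(2+\sqrt2)\eta$.
\endproof

It remains to compare $x_t$ with $y_t$. Let $|H_t|$ be the matrix absolute
value, and put $\|u\|_t^2=u^T|H_t|u$. The definition of $y_t$ gives
\begin{equation}\label{orth}
u^TH_t(x_t-y_t)=0\qquad(u\in\Kr_k).
\end{equation}

\begin{lem}\label{galerkin}
Let $0\le t\le t_1$. Let $p$ be a polynomial of degree at most $k-1$ with
$p(0)=1$ and only positive roots. Suppose that
$z(1+2z/\gamma)|p(z)|\le E\le\gamma/4$ for every positive eigenvalue $z$ of
$H_t$. Then $t\in J$ and
\[
\|x_t-y_t\|_t\le3RE,\qquad |x_t^T(x_t-y_t)|\le9R^2E .
\]
\end{lem}
\proof Write $x=x_t$ and $y=y_t$ in an eigenbasis. Sums below run over the
positive eigenvalues $z_i$ of $H_t$. We have
\begin{equation}\label{source}
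\sum x_i^2/z_i\le R^2 .
\end{equation}
Indeed, at $t=0$ this follows from Lemma \ref{spec} or Lemma \ref{known}(iii),
and each term is nonincreasing in $t$.

For the maximizer, $H_t\succ0$, so $t\in J$ and $y$ is the $\|\cdot\|_t$-nearest
point of $\Kr_k$ to $x$. Since $x-p(H_t)x\in\Kr_k$, (\ref{source}) gives
$\|x-y\|_t\le RE$.

For the minimizer, $H_t$ has one negative eigenvalue $-\gamma_t$, where
$\gamma_t=\gamma-t\ge\gamma/2$. Since $x_1=a\gamma/\gamma_t$,
\begin{equation}\label{first}
R^2\le x_1^2/\gamma_t\le8R^2 .
\end{equation}
Let $f=p(H_t)H_tx=p(H_t)\psi\in\Kr_k$. From $p(-\gamma_t)\ge1$ we get
$\gamma_tf_1^2\ge\gamma_t^4R^2$. From (\ref{source}) we get
$\sum z_if_i^2\le\gamma_t^2E^2R^2\le\gamma_t^4R^2/4$. Thus $f^TH_tf<0$, and
$T+\lambda I$ has a negative eigenvalue. Its other eigenvalues are positive by
interlacing, so $t\in J$.

Now use the inner product of $\|\cdot\|_t$. Let $P$ be the orthogonal projector
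on $\Kr_k$, and let $S$ be the reflection that changes the sign of the first
coordinate. The estimates on $f$ show that the angle $\varphi$ between $e_1$ and
$\Kr_k$ satisfies $\cos^2\varphi\ge4/5$. On $\Kr_k$ the operator $PS$ is
self-adjoint. One of its eigenvalues is $1-2\cos^2\varphi\le-3/5$, and the
others are $1$. For $u\in\Kr_k$, (\ref{orth}) reads $PS(y-u)=PS(x-u)$. Hence
$\|y-u\|_t\le\frac53\|x-u\|_t$ and $\|x-y\|_t\le3\|x-u\|_t$. Choose
\[
u=x-(I+H_t/\gamma_t)p(H_t)x\in\Kr_k .
\]
The first coordinate of $x-u$ vanishes, and (\ref{source}) gives
$\|x-u\|_t\le RE$.

In both cases $x^T|H_t|^{-1}x\le9R^2$, by (\ref{source}) and (\ref{first}). The
second estimate follows from the Cauchy--Schwarz inequality.
\endproof

\begin{thm}\label{upper}
Assume that the target $w$ exists, and let $\mu$ be the smallest positive
eigenvalue of $H_0$. If $d=\lfloor k/3\rfloor$ satisfies
$d^2>2700/\min\{\gamma,1\}$, then the output $\hat w$ of Algorithm \ref{alg1} or
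Algorithm \ref{alg2}, respectively, satisfies
\[
\|\hat w-w\|\le\frac{120R}{d}\,e^{-d\sqrt\mu/2}.
\]
\end{thm}
\proof For $0\le t\le t_1$, the positive eigenvalues of $H_t$ lie in $[\mu,4]$.
Define the Fej\'er polynomial $s$ by
\[
s(4\sin^2\varphi)=\frac{\sin^2d\varphi}{d^2\sin^2\varphi}.
\]
It has degree $d-1$ and only positive roots. Moreover, $s(0)=1$ and
$0\le s(z)\le\min\{1,4/(d^2z)\}$ on $(0,4]$. Let $p$ be $s^2$ times the
Chebyshev polynomial of degree $d$ for $[\mu,4]$. On that interval,
\[
z(1+2z/\gamma)|p(z)|\le\Big(\frac8{d^2}+\frac{64}{\gamma d^4}\Big)e^{-d\sqrt\mu}
\le E:=\frac9{d^2}e^{-d\sqrt\mu}\le\frac\gamma4 .
\]
So Lemma \ref{galerkin} applies on $[0,t_1]$.

Put $t_0=d^{-2}$ if $\mu<d^{-2}$, and $t_0=0$ otherwise. Put
$\eta=30Rd^{-1}e^{-d\sqrt\mu/2}$. For $t\in[t_0,t_1]$ we have
$|H_t|\succeq d^{-2}I$. Therefore $\|x_t-y_t\|\le3dRE\le\eta$, and
\begin{eqnarray*}
|\phi(t)-\phi_k(t)|&\le&2|x_t^T(x_t-y_t)|+\|x_t-y_t\|^2\\
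&\le&(162+729)R^2d^{-2}e^{-d\sqrt\mu}\ \le\ \eta^2 .
\end{eqnarray*}
Next, $\phi'(t)=-2x_t^TH_t^{-1}x_t-2\sigma\kappa\le16R^2$ on $[0,t_1]$, using
(\ref{first}) for the minimizer. Hence $\phi(t_0)\le16R^2t_0\le\eta^2$ for
either choice of $t_0$.

For the minimizer, $\phi(t_1)\ge\|x_{t_1}-w\|^2\ge a^2=\gamma R^2$. For the
maximizer, $\phi(t_1)\ge4-\|w\|^2\ge1$. Both bounds exceed $3\eta^2$, and Lemma
\ref{transfer} completes the proof.
\endproof

Together with Sections 3 and 4, this gives the result announced in (\ref{main}).

\begin{cor}\label{tight}
There are absolute constants $n_0,c_0>0$ such that, for $n\ge n_0$,
$0<\eps\le c_0$, $0<\Delta\le c_0$ and $0\le\beta\le\Delta$,
\[
Q_{\min}(n,\eps,\Delta,\beta)\asymp\min\{n,N\},\qquad
Q_{\max}(n,\eps)\asymp\min\{n,1/\eps\}.
\]
The first relation holds uniformly in $\kappa\in[0,1]$. Algorithms \ref{alg1}
and \ref{alg2} attain these bounds.
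\end{cor}
\proof The lower bounds are Theorems \ref{lowmin} and \ref{lowmax}. For $k=n$
the space $\Kr_k$ is invariant under $D$, so $h_k=h$ and both algorithms are
exact. For the maximizer, Theorem \ref{upper} gives an error at most $C/k$ once
$k\ge C$.

For the minimizer, let $k\ge C/\sqrt\Delta$. By Theorem \ref{upper}, Lemma
\ref{spec} and (\ref{F}), the error is at most
\[
\frac C{k\sqrt\Delta}e^{-ck\tau}\le\frac1{\sqrt\Delta\,F(c'k)}
\]
with an absolute constant $c'>0$. This is at most $\eps$ when $k\ge N/c'$.
Finally, $\beta\le\Delta$ and $\eps\le1$ imply $N\ge\Delta^{-1/2}\ln2$, so both
conditions on $k$ hold with $k=O(N)$.
\endproof

For (TRS), Algorithm \ref{alg1} has the optimal leading constant as well. Here
we do not assume $\beta\le\Delta$.

\begin{thm}\label{exact}
Let $\kappa=0$, and let $\Delta,\beta>0$ be such that the numbers in
(\ref{star}) satisfy $\mu_*<L_*$. Then
\[
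\lim_{\eps\to0}\frac{Q_\infty(\eps)}{\ln(1/\eps)}
=\left(\ln\frac{\sqrt{L_*}+\sqrt{\mu_*}}{\sqrt{L_*}-\sqrt{\mu_*}}\right)^{-1}.
\]
\end{thm}
\proof Put $\rho=\rho(\mu_*,L_*)$. By Theorem \ref{lowrate}, it suffices to show
that Algorithm \ref{alg1} has error $O(\sqrt k\rho^k)$ for large $k$. All
constants and thresholds in this proof depend only on $\Delta$ and $\beta$.

For $0\le t\le t_1$, let $p$ be the Chebyshev polynomial of degree $k-2$ for
$[\mu_*+t,L_*+t]$. Its modulus there is at most $2\rho^{k-2}$, and
$|p'(0)|\le k/\mu_*$. Lemmas \ref{spec} and \ref{galerkin} give $t\in J$ and
$\|x_t-y_t\|=O(\rho^k)$. Define
\[
\tilde p(z)=(1+z/\gamma_t)(1+bz)p(z),\qquad b=-1/\gamma_t-p'(0)=O(k).
\]
Then $z^2$ divides $1-\tilde p(z)$, so
$(I-\tilde p(H_t))H_t^{-1}x_t\in\Kr_k$. By (\ref{orth}) and
$\tilde p(-\gamma_t)=0$,
\[
x_t^T(x_t-y_t)=(\tilde p(H_t)x_t)^T(x_t-y_t)=O(k\rho^{2k}).
\]
Hence $|\phi-\phi_k|=O(k\rho^{2k})$ on $[0,t_1]$. Lemma \ref{barrier}(iii) and
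$\mu_2\le2$ give $\phi(t_1)\ge a^2\ge\beta$. Lemma \ref{transfer} therefore
applies with $t_0=0$ and $\eta=O(\sqrt k\rho^k)$.
\endproof

\begin{exam}
Let $\kappa=0$, $\Delta=1$ and $\beta=10^{-8}$, so that $\mu_*\approx10^{-4}$
and $L_*=3/2$.
\end{exam}
By Theorem \ref{exact}, the asymptotic worst-case cost of $\underline w$ over
all dimensions is about $141$ products per decimal digit, and no algorithm does
better. On the same class $\gamma^*\ge1/2$. By Corollary \ref{global}, each
further digit of $w^*$ costs at most $\ln10/\ln(1/\rho(1/2,5/2))\approx2.4$
products.

\section{Conclusions}

The three algorithms of \cite{XSFX} solve the same secular equation, but the
points they compute have different costs when the matrix is available only
through products. For a fixed small gap, the global minimizer costs
$O(\ln(1/\eps))$ products, while the local non-global minimizer costs
$\Theta(\min\{n,1/\eps\})$. The local maximizer has the latter cost with no
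assumption beyond its existence. A barrier of height $\beta\le\Delta$ restores
linear convergence to the local non-global minimizer, at order
$(\beta\Delta)^{-1/4}$ products per digit.

Our bounds assume exact arithmetic and that the point sought exists. We have not
determined the cost of deciding existence, nor a bound that is tight uniformly
in the parameters when $\beta$ is much larger than $\Delta$.

\end{document}
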